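# A Short Proof of Asymptotic Normality for the ATLAS-Ridge Estimator under Symmetric Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

ATLAS-Ridge is a penalized generalized *M*-estimator whose redescending score tightens as leverage grows. Junaid et al. showed that it is consistent and asymptotically normal, with a consistent sandwich covariance estimate, when the tuning other than the ridge parameter is fixed and the algorithm returns the root near the true coefficient vector. This paper gives a short, self-contained proof of that theorem, including the existence and local uniqueness of the root. It assumes independent, identically distributed observations of fixed dimension, symmetric errors, four moments of the regressors, a nonsingular population derivative, and a ridge parameter of order $o_p(\sqrt n)$. One explicit inequality does the work usually given to uniform laws of large numbers, and no fixed-point theorem or empirical process theory is used. The same limit is then obtained when the loss parameters and scale converge in probability and the leverage weights use convergent estimates computed from the design. If the errors are also independent of the regressors and have a unimodal density, the condition on the algorithm is shown to hold for any consistent starting value.

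**Keywords:** asymptotic normality; estimating equations; generalized *M*-estimation; redescending score; ridge regression; sandwich estimator

## 1. Introduction

Generalized *M*-estimators limit the influence of outlying responses and outlying regressors, and their large-sample theory is classical [1]. Junaid et al. [2] combine such an estimator with a ridge penalty and a data-driven loss, and call the result ATLAS-Ridge. Their main theorem ([2], Theorem 1) gives its normal limit and the consistency of a sandwich covariance estimate. Their argument has a separate stage establishing a unique consistent root near the true parameter. It is placed in a supplement, which is known here only through the description in their main text.

Three established approaches bear on a theorem of this kind.

First, Cramér's argument ([3]; see [4], Theorem 5.41) is the most elementary, but it requires an integrable bound on the second derivatives of the score. For ATLAS-Ridge at its default setting, this means $4.5$ moments of the regressors, whereas the theorem assumes four (Remark 1).

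Second, the theory of estimating functions [5–7] does cover the theorem, and it is the shortest complete earlier route known to the present author. One proves a uniform law of large numbers for the Jacobian, constructs a consistent root by the inverse function theorem or the contraction principle, and expands about that root ([7], Theorems 2.5, 2.11 and 3.2). A further uniform law handles the sandwich estimate ([8], Lemma 4.3).

Third, Kuchibhotla ([9], Theorems 2.1 and 2.2) obtains the root and its expansion from deterministic inequalities, using the Banach fixed-point theorem and taking control of the Jacobian, such as Hölder continuity, as a hypothesis. That work is the closest to the present one.

The proof below retains the classical plan of linearizing and inverting. It is shortened by one observation. If the leverage weights decay like $\|\mathbf x\|^{-\gamma}$, then the Jacobian and the middle matrix of the sandwich are Hölder continuous with exponent $2/(1+\gamma)$, and the Hölder constant is a fourth sample moment of the regressors. As a result, (i) no uniform law and no population score away from the true parameter are needed; (ii) one inequality yields existence, uniqueness, the rate, the linear expansion and the sandwich limit; and (iii) the only limit theorems used are the ordinary law of large numbers, the central limit theorem and Slutsky's lemma. The root is found by minimizing the norm of the score, a device borrowed from a textbook proof of the inverse function theorem ([10], Theorem 2-11).

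Section 2 fixes the model. Section 3 contains the whole proof of the main theorem. Section 4, on which that proof does not depend, treats estimated tuning and the algorithm, and Section 5 concludes.

## 2. Model and Estimating Equation

Let $(\mathbf x_i,\varepsilon_i)$ be independent copies of $(\mathbf x,\varepsilon)\in\mathbb R^p\times\mathbb R$, with $p$ fixed, and let
$$y_i=\mathbf x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n.$$
Write $\mathbf X$ for the matrix with rows $\mathbf x_i^\top$ and $\mathbf y$ for the response vector. Norms are Euclidean for vectors and operator norms for matrices, and $B_r=\{b:\|b-\beta\|\le r\}$.

Fix $\sigma>0$, $c_0>0$, $q\ge2$, $\gamma\ge1$, $\mu\in\mathbb R^p$ and a positive definite matrix $\Sigma$. With $\tau^2=\chi^2_{p,0.975}$ and $RD(\mathbf x)=\|\Sigma^{-1/2}(\mathbf x-\mu)\|$, the score and leverage attenuation of [2] are
$$\psi_{c,q}(u)=u\exp\{-(|u|/c)^q\},\qquad \omega(\mathbf x)=\max\{1,RD(\mathbf x)/\tau\}^{-\gamma},\qquad c(\mathbf x)=c_0\,\omega(\mathbf x).$$
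It is convenient to absorb the scale into the score. Put $\omega_i=\omega(\mathbf x_i)$, $s_i=\sigma c_0\omega_i$ and
$$w_i(u)=\exp\{-(|u|/s_i)^q\},\qquad \phi_i(u)=u\,w_i(u)=\sigma\,\psi_{c(\mathbf x_i),q}(u/\sigma).$$
For a data-dependent ridge parameter $\hat k\ge0$, the estimating equation ([2], Equation (12)) is $\Psi(b)=0$, where
$$\Psi(b)=\frac1n\sum_{i=1}^n\phi_i(y_i-\mathbf x_i^\top b)\,\mathbf x_i-\frac{\hat k}{n}\,b. \tag{1}$$
The matrices $M_0=\mathbb E[\psi'_{c(\mathbf x),q}(\varepsilon/\sigma)\mathbf x\mathbf x^\top]$ and $Q=\mathbb E[\psi^2_{c(\mathbf x),q}(\varepsilon/\sigma)\mathbf x\mathbf x^\top]$ become
$$M_0=\mathbb E[\phi_1'(\varepsilon_1)\mathbf x_1\mathbf x_1^\top],\qquad \sigma^2Q=\mathbb E[\phi_1^2(\varepsilon_1)\mathbf x_1\mathbf x_1^\top].$$
For $\mathbf u\in\mathbb R^n$ and functions $g_1,\dots,g_n$, write
$$A_g(\mathbf u)=\frac1n\sum_{i=1}^n g_i(u_i)\,\mathbf x_i\mathbf x_i^\top,\qquad H(\mathbf u)=A_{\phi'}(\mathbf u)+\frac{\hat k}{n}\mathbf I_p .$$
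The Jacobian of $\Psi$ at $b$ is $-H(\mathbf y-\mathbf Xb)$. The sandwich estimate at $b$ ([2], Equation (20)) is given by
$$n\,\widehat{\mathrm{Cov}}(b)=H(\mathbf u)^{-1}A_{\phi^2}(\mathbf u)\,H(\mathbf u)^{-1},\qquad \mathbf u=\mathbf y-\mathbf Xb. \tag{2}$$

**Assumption 1.** *The conditional law of $\varepsilon$ given $\mathbf x$ is symmetric about zero, $\mathbb E\|\mathbf x\|^4<\infty$, and $M_0$ is nonsingular.*

This is weaker than Assumption 1 of [2], which also requires a positive unimodal error density. Since Equation (1) may have several roots, the theorem of [2] includes the following hypothesis, there called Condition S5.

**Condition 1.** *There is a fixed ball centered at $\beta$ such that, with probability tending to one, the computed estimator $\hat\beta_{\hat k}$ is the only root of $\Psi$ in that ball.*

## 3. Consistency and Asymptotic Normality

**Theorem 1** (Consistency and asymptotic normality)**.** *Let Assumption 1 hold and let $\hat k/\sqrt n\to_p0$, as is the case for any selection from a fixed finite grid. There is $r_0>0$ such that, with probability tending to one, $\Psi$ has exactly one root $\tilde\beta$ in $B_{r_0}$. This root satisfies*
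$$\sqrt n(\tilde\beta-\beta)=M_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\phi_i(\varepsilon_i)\mathbf x_i+o_p(1)\;\to_d\;\mathcal N\big(0,\sigma^2M_0^{-1}QM_0^{-1}\big), \tag{3}$$
*and $n\,\widehat{\mathrm{Cov}}(\tilde\beta)\to_p\sigma^2M_0^{-1}QM_0^{-1}$. Under Condition 1, the same conclusions hold for $\hat\beta_{\hat k}$.*

Throughout, $\nu=2/(1+\gamma)\in(0,1]$, and $C$ denotes a finite constant that may change from line to line.

**Lemma 1** (Hölder bound)**.** *Suppose $\mathbb E\|\mathbf x\|^4<\infty$. There are random variables $K_n\to_pK<\infty$, with $K$ constant, and $\zeta_n\to_p0$ with the following property. For $g\in\{\phi',\phi^2,w\}$, every $r\ge0$ and every $\mathbf u$ with $|u_i-\varepsilon_i|\le r\|\mathbf x_i\|$ for all $i$,*
$$\big\|A_g(\mathbf u)-\mathbb E[g_1(\varepsilon_1)\mathbf x_1\mathbf x_1^\top]\big\|\le K_nr^\nu+\zeta_n. \tag{4}$$

**Proof.** In the variable $v=u/s_i$, the three functions are
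$$(1-q|v|^q)e^{-|v|^q},\qquad s_i^2v^2e^{-2|v|^q},\qquad e^{-|v|^q}.$$
They are bounded and have bounded derivatives, uniformly in $i$ because $s_i\le\sigma c_0$. The definition of $\omega$ gives $\|\mathbf x_i\|/s_i\le C(1+\|\mathbf x_i\|)^{1+\gamma}$. Since $\min\{1,a\}\le a^\nu$ for $a\ge0$,
$$|g_i(u_i)-g_i(\varepsilon_i)|\le C\min\{1,r\|\mathbf x_i\|/s_i\}\le Cr^\nu(1+\|\mathbf x_i\|)^2 .$$
Multiplying by $\|\mathbf x_i\|^2$ and averaging gives (4), with $K_n=Cn^{-1}\sum_i(1+\|\mathbf x_i\|)^4$ and with $\zeta_n$ the largest of the three left sides of (4) at $\mathbf u=(\varepsilon_1,\dots,\varepsilon_n)$. Both converge as stated by the law of large numbers. □

**Proof of Theorem 1.** Each $\phi_i$ is odd and bounded by $\sigma c_0$, so the vectors $\phi_i(\varepsilon_i)\mathbf x_i$ have mean zero and covariance $\sigma^2Q$. By the central limit theorem,
$$\sqrt n\,\Psi(\beta)=\frac1{\sqrt n}\sum_{i=1}^n\phi_i(\varepsilon_i)\mathbf x_i+o_p(1)\to_d\mathcal N(0,\sigma^2Q). \tag{5}$$
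For $b,b'\in B_r$, the scalar mean value theorem, applied to each $\phi_i$, gives
$$\Psi(b')-\Psi(b)=H(\mathbf u)(b-b')\quad\text{for some }\mathbf u\text{ with }|u_i-\varepsilon_i|\le r\|\mathbf x_i\|\text{ for all }i. \tag{6}$$

*The root.* Put $m=1/(2\|M_0^{-1}\|)$ and fix $r_0>0$ with $Kr_0^\nu<m$. With probability tending to one,
$$K_nr_0^\nu+\zeta_n+\hat k/n\le m\qquad\text{and}\qquad 2\|\Psi(\beta)\|<mr_0 .$$
On this event, (4) gives $\|H(\mathbf u)v\|\ge m\|v\|$ for all $v$ whenever $|u_i-\varepsilon_i|\le r_0\|\mathbf x_i\|$ for all $i$. Hence on $B_{r_0}$ the Jacobian of $\Psi$ is invertible and, by (6), $\Psi$ is injective. Let $\tilde\beta$ minimize $\|\Psi\|$ over $B_{r_0}$. Then
$$m\|\tilde\beta-\beta\|\le\|\Psi(\tilde\beta)-\Psi(\beta)\|\le2\|\Psi(\beta)\|<mr_0. \tag{7}$$
So $\tilde\beta$ is an interior point, and the gradient $-2H(\mathbf y-\mathbf X\tilde\beta)\Psi(\tilde\beta)$ of $\|\Psi\|^2$ vanishes there. Thus $\Psi(\tilde\beta)=0$, and injectivity excludes any other root in $B_{r_0}$.

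*The limits.* Now take $r=\|\tilde\beta-\beta\|$, which is $O_p(n^{-1/2})$ by (5) and (7). Using (6) with $b=\tilde\beta$ and $b'=\beta$, and then (4),
$$\|\Psi(\beta)-M_0(\tilde\beta-\beta)\|\le(K_nr^\nu+\zeta_n+\hat k/n)\,r=o_p(n^{-1/2}). \tag{8}$$
Together with (5), this is (3). With the same $r$ and $\mathbf u=\mathbf y-\mathbf X\tilde\beta$, inequality (4) gives $H(\mathbf u)\to_pM_0$ and $A_{\phi^2}(\mathbf u)\to_p\sigma^2Q$, so (2) has the stated limit.

Finally, with probability tending to one, $\tilde\beta$ lies in the ball of Condition 1 and therefore equals $\hat\beta_{\hat k}$. □

**Remark 1** (The choice of exponent)**.** *Cramér's argument corresponds to exponent one. The second derivative of the $i$th summand of Equation (1) has norm $|\phi_i''(y_i-\mathbf x_i^\top b)|\,\|\mathbf x_i\|^3$. Once $r\|\mathbf x_i\|\ge|\varepsilon_i|+s_i$, the residual covers $[-s_i,s_i]$ as $b$ ranges over $B_r$, and the maximum of $|\phi_i''|$ on that interval is a positive constant times $1/s_i$. With errors independent of the regressors, an integrable bound therefore requires $\mathbb E\|\mathbf x\|^{3+\gamma}<\infty$, and [2] uses $\gamma=1.5$. The exponent $\nu$ lowers the requirement to the four moments assumed in [2]. The uniform-law route of [7] needs only two moments, so the shorter proof does make use of that assumption.*

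**Remark 2** (Size of the remainder)**.** *Chebyshev's inequality gives $\zeta_n=O_p(n^{-1/2})$. If $\hat k$ lies in a fixed finite grid, (8) then shows that the $o_p(1)$ term in (3) is $O_p(n^{-1/(1+\gamma)})$.*

## 4. Estimated Tuning and Computation

### 4.1. Adaptation

Theorem 2 of [2] allows $(c_0,q)$ to be estimated. It assumes asymptotic equicontinuity of an empirical process and keeps the scale and scatter fixed. The next result needs neither restriction. The principle that symmetry makes such estimation harmless is well known; see [1] for scale and [11] for adaptation to tail thickness. A one-parameter version of (10) below is proved by a tightness argument in [12]. Here an elementary Sobolev-type bound is used instead.

**Theorem 2** (Adaptation)**.** *Let Assumption 1 hold and let $\hat k/\sqrt n\to_p0$. Suppose that*
$$(\hat\sigma,\hat c_0,\hat q,\hat\mu,\hat\Sigma)\to_p(\sigma,c_0,q,\mu,\Sigma),$$
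*where $\hat\sigma,\hat c_0>0$, $\hat q\ge2$, $\hat\Sigma$ is positive definite, and $(\hat\mu,\hat\Sigma)$ depends on $\mathbf X$ alone. Then Theorem 1 remains true when Equations (1) and (2) are formed with these estimates, with the right side of (3) unchanged. In particular, the local roots for estimated and fixed tuning differ by $o_p(n^{-1/2})$.*

**Proof.** Hats denote quantities formed with the estimates. The proof of Theorem 1 rests only on (4), (5) and the smoothness of the score. It therefore suffices to show that, for $g\in\{\phi',\phi^2,w\}$,
$$\xi_n:=\max_i\sup_u|\hat g_i(u)-g_i(u)|\to_p0, \tag{9}$$
$$n^{-1/2}\sum_i\{\hat\phi_i(\varepsilon_i)-\phi_i(\varepsilon_i)\}\mathbf x_i\to_p0. \tag{10}$$
Indeed, (9) preserves (4) after adding $\xi_nV_n^2$ to $\zeta_n$, where $V_n^2=n^{-1}\sum_i\|\mathbf x_i\|^2$, and (10) preserves (5).

*Proof of (9).* For every $\mathbf x$,
$$|\widehat{RD}(\mathbf x)-RD(\mathbf x)|\le\|\hat\Sigma^{-1/2}\Sigma^{1/2}-\mathbf I_p\|\,RD(\mathbf x)+\|\hat\Sigma^{-1/2}(\hat\mu-\mu)\|.$$
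Dividing by $\max\{\tau,RD(\mathbf x)\}$ shows that $d_n:=\max_i|\log(\hat\omega_i/\omega_i)|\to_p0$.

Put $l_0=\log(\sigma c_0)$ and $\hat l=\log(\hat\sigma\hat c_0)$, and define $f(u;l,t)=ue^{-z}$ with $z=(|u|e^{-l})^t$. Then
$$\phi_i=f(\cdot\,;l_0+\log\omega_i,q),\qquad \hat\phi_i=f(\cdot\,;\hat l+\log\hat\omega_i,\hat q).$$
On the region $l\le l_0+1$, $1\le t\le q+1$,
$$\partial_lz=-tz,\qquad \partial_tz=t^{-1}z\log z,\qquad |u|\le C(1+z).$$
Consequently $f$, $\partial_lf$, $\partial_tf$, $\partial_l\partial_tf$, and the first $(l,t)$-derivatives of $e^{-z}$ and of $\partial_uf=(1-tz)e^{-z}$ are all at most
$$C(1+z)^2(1+|z\log z|)e^{-z}\le C$$
in absolute value. With probability tending to one, $\xi_n\le C(|\hat l-l_0|+d_n+|\hat q-q|)$, which proves (9).

*Proof of (10).* Given $\mathbf X$, the errors are independent and symmetric. If $h_1,\dots,h_n$ are odd functions determined by $\mathbf X$ and bounded by $L$, computing the conditional variance gives
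$$\mathbb E\Big[\big\|n^{-1/2}\textstyle\sum_ih_i(\varepsilon_i)\mathbf x_i\big\|\;\Big|\;\mathbf X\Big]\le LV_n. \tag{11}$$
Let $G(l,t)=n^{-1/2}\sum_if(\varepsilon_i;l+\log\hat\omega_i,t)\mathbf x_i$. By (11) with $L=Cd_n$ and the conditional Markov inequality,
$$G(l_0,q)-n^{-1/2}\sum_i\phi_i(\varepsilon_i)\mathbf x_i\to_p0.$$
It remains to compare $G(\hat l,\hat q)$ with $G(l_0,q)$. For $0<\delta\le1$, let $I=[l_0-\delta,l_0+\delta]$ and $J=[q-\delta,q+\delta]$. By the fundamental theorem of calculus,
$$\sup_{I\times J}\|G-G(l_0,q)\|\le\int_I\|\partial_lG(l,q)\|\,dl+\int_J\|\partial_tG(l_0,t)\|\,dt+\iint_{I\times J}\|\partial_l\partial_tG\|\,dl\,dt .$$
The derivatives of $f$ occurring here are bounded and odd in $u$. By (11), the right side has expectation at most $C\delta$, uniformly in $n$. Thus, for $\eta>0$,
$$\mathbb P\{\|G(\hat l,\hat q)-G(l_0,q)\|>\eta\}\le\mathbb P\{(\hat l,\hat q)\notin I\times J\}+C\delta/\eta .$$
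Letting $n\to\infty$ and then $\delta\to0$ proves (10). □

Theorem 2 contains Theorem 2 of [2], whose hypotheses on the tail statistic give $(\hat c_0,\hat q)\to_p(c_0,q)$ by continuous mapping.

### 4.2. The Reweighting Iteration

The estimator is computed by iteratively reweighted ridge regression ([2], Equation (14); see [13]). With $R(b)=A_w(\mathbf y-\mathbf Xb)+(\hat k/n)\mathbf I_p$, one step is
$$b^+=R(b)^{-1}\frac1n\sum_iw_i(y_i-\mathbf x_i^\top b)\,y_i\mathbf x_i=b+R(b)^{-1}\Psi(b). \tag{12}$$
Lemma 1 also controls this map. Linear convergence with probability tending to one was established for a related iteration in [14].

**Proposition 1** (Selection of the root)**.** *In the setting of Theorem 1 or Theorem 2, suppose also that $\varepsilon$ is independent of $\mathbf x$ and has a symmetric unimodal density. If $b^{(0)}\to_p\beta$, then with probability tending to one the iteration (12) started at $b^{(0)}$ converges geometrically to $\tilde\beta$. Its limit therefore satisfies Condition 1.*

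**Proof.** The set on which the density exceeds $a>0$ is, up to a null set, an interval $(-\ell_a,\ell_a)$, possibly empty. Fubini's theorem gives
$$\mathbb E[\phi_1'(\varepsilon_1)\mid\mathbf x_1]=\int_0^\infty2\phi_1(\ell_a)\,da\ge0.$$
Thus $M_0$, being nonsingular, is positive definite. Since $\phi_1'\le w_1$, we have $M_0\preceq R_0:=\mathbb E[w_1(\varepsilon_1)\mathbf x_1\mathbf x_1^\top]$. In the norm $\|v\|_*=\|R_0^{1/2}v\|$, it follows that
$$\|\mathbf I_p-R_0^{-1}M_0\|_*=\|\mathbf I_p-R_0^{-1/2}M_0R_0^{-1/2}\|<1 .$$
By (6) and (12), for $b,\tilde\beta\in B_r$,
$$b^+-\tilde\beta=\{\mathbf I_p-R(b)^{-1}H(\mathbf u)\}(b-\tilde\beta).$$
By (4) and continuity, there are fixed $r>0$ and $\kappa<1$ such that, with probability tending to one, $R(b)$ is invertible and the matrix in braces has $\|\cdot\|_*$-norm at most $\kappa$ for all $b\in B_r$.

Both $b^{(0)}$ and $\tilde\beta$ are consistent. With probability tending to one, the closed $\|\cdot\|_*$-ball centered at $\tilde\beta$ and passing through $b^{(0)}$ therefore lies in $B_r$. Induction gives $\|b^{(j)}-\tilde\beta\|_*\le\kappa^j\|b^{(0)}-\tilde\beta\|_*$ for every $j$. □

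**Remark 3** (Scope of Section 4)**.** *Convergence of the preliminary estimates is a hypothesis of Theorem 2 and Proposition 1. It is not proved here for the particular MM, scatter and tail estimators used in [2]. Proposition 1 concerns the limit of the iteration, not an iterate stopped at a fixed numerical tolerance.*

## 5. Conclusions

Under symmetric errors, four moments and a nonsingular derivative, the asymptotic normality theorem for ATLAS-Ridge follows from one Hölder bound, the scalar mean value theorem and the ordinary limit theorems for sample means. The same bound gives the local root and the sandwich limit. Under the additional hypotheses of Section 4, it extends the result to estimated tuning and identifies the root that the algorithm computes. Asymmetric errors and growing dimension are not covered.
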